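\documentclass[copyright]{eptcs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcounter{cdef}
\newtheorem{definition}[cdef]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Lower Bounds for Learning Multiplicity Automata\\That Read from Both Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Learning Multiplicity Automata That Read from Both Ends}
\def\authorrunning{}
\begin{document}
\maketitle

\begin{abstract}
Multiplicity automata can be learned in polynomial time from membership and equivalence queries, whether they read their input forwards, backwards, or in a prescribed alternation of the two. We prove that this fails when the automaton chooses at which end to read, that is, for weighted linear grammars, and already for weighted two-tape automata. Over any field, and without any assumption, no learner succeeds with polynomially many queries if its hypotheses are weighted linear grammars of polynomial size. If pseudorandom functions exist in $\mathrm{NC}^1$, then over finite fields and the rationals no polynomial-time learner succeeds with efficiently evaluable hypotheses of any kind. Both results come from a small random automaton that checks whether its input consists of many copies of one key, with an error probability far below the inverse of its size.\\
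{\bf Keywords:} Grammatical inference, multiplicity automata, linear grammars, reversal, query complexity
\end{abstract}

\section{Introduction}
An observation table records what happens when words are cut at some point of a computation and the pieces are recombined. This suffices to learn deterministic finite-state automata (DFAs) in polynomial time from membership and equivalence queries \cite{angluin}. It also suffices for {\em multiplicity automata}, which add up the weights of all their runs in a field \cite{bv,beimel}.

The computation need not proceed from left to right. Kasprzik \cite{kasprzik} runs a DFA learner on the reversal of the target as a first step towards a residual automaton, and compares the query complexity of such ``parasitic'' learners with that of the direct algorithm in \cite{bollig}. An existing learner can be reused in the same way for any prescribed alternation between the two ends of the input, by permuting the letters of all queries and counterexamples \cite{takada,fernau}. Yokomori \cite{yokomori} showed that the alternation can even be left to the target if the target is a deterministic two-tape automaton.

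It is natural to hope for one learner covering all these cases. Its targets would be multiplicity automata that may take the next letter from either end, or equivalently weighted linear grammars. These include weighted transducers with unknown alignment, for which a convex relaxation is proposed in \cite{bailly}. Query algorithms for weighted grammars, such as \cite{fisman}, have the teacher supply the derivation structure. The hardness results of Angluin and Kharitonov \cite{ak} for nondeterministic automata and context-free grammars do not settle the matter. They depend on the Boolean union of runs, and nondeterministic automata become learnable once runs are counted.

We show that the hoped-for learner does not exist, in two senses.
\begin{itemize}
\item Over any field, a learner whose hypotheses are again two-ended automata needs superpolynomially many queries or hypotheses of superpolynomial size (Theorem~\ref{proper}).
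\item If there are pseudorandom functions in $\mathrm{NC}^1$, then over finite fields and $\mathbb{Q}$ the class is not even polynomially predictable with membership queries (Theorem~\ref{improper}). This excludes polynomial-time learning with any efficiently evaluable hypotheses.
\end{itemize}
Over $\mathrm{GF}(2)$ the targets are ordinary languages. Each hard target is a sum of automata that follow fixed, publicly known alternations, so every summand on its own has a parasitic learner. We know of no earlier lower bound of either kind for this class.

An automaton becomes powerful when its input is repeated many times, as Pitt and Warmuth observed \cite{pw}. Membership queries normally defeat this construction, because the learner can make the copies disagree. We therefore build an automaton that returns $0$ on inconsistent inputs. For a key of $L$ digits with $d$ values each, where $L$ is fixed and $d$ is large, it has $d^{O(\log L)}$ states and errs on any given word with probability at most $d^{-L}$. Random fingerprints catch the words with many inconsistencies. The main work is to make the runs cancel exactly on all words with few.

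Several ingredients are classical: Newton's iteration for reciprocals, divided differences \cite{deboor}, and Ershov's doubling argument for counting registers \cite{ershov}. The adversary in Theorem~\ref{proper} follows the certificate method of \cite{hprw}, and Lemma~\ref{size} is a rank argument in the style of \cite{lms}.

\section{Basic notions and definitions}
Let $\Sigma=\{0,1,\#\}$ and let $K$ be a field. We write $\overline{w}$ for the reversal of $w$, and $[P]$ for $1$ or $0$ according to whether $P$ holds. Logarithms are binary.

\begin{definition}
A {\em two-ended multiplicity automaton (TMA)} $\mathcal{A}$ over $K$ has a finite set $Q$ of states, an initial and a final weight for each state, and a weighted {\em left move} and {\em right move} for each triple in $Q\times\Sigma\times Q$. A left move consumes the first unread letter, a right move the last one. The value $\mathcal{A}(w)$ is the sum, over all runs consuming $w$, of the product of the weights of the run.
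\end{definition}
A TMA is thus a weighted grammar with rules $p\to ap'$, $p\to p'a$ and $p\to\varepsilon$. With left moves only it is a multiplicity automaton. Our targets read a central $\#$ in their last move, and so are weighted two-tape automata.

A {\em membership query (MQ)} returns the value of the target on a word. An {\em equivalence query (EQ)} either confirms a hypothesis or returns a counterexample with its correct value.

\begin{definition}
TMAs are {\em properly learnable with polynomially many queries} if there are a polynomial $p$ and a learner, possibly randomized and with unlimited time, as follows. Given a bound $N$ on the number of states of the target, it outputs an equivalent TMA with probability at least $1/2$, against every teacher. All its hypotheses are TMAs. Their numbers of states and the number of queries never exceed $p(N+\ell)$, where $\ell$ is the length of the longest counterexample so far.

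TMAs are {\em polynomially predictable with MQs} if there is an algorithm as follows. It receives a bound $N$ on the description length of the target and on the length of examples, and runs in time polynomial in $N$. It may ask MQs and draw labeled examples from an arbitrary unknown distribution. Without further queries it then names the value of a fresh random example, and is right with probability at least $3/4$.
\end{definition}
A polynomial-time learner using MQs and EQs yields such a predictor whenever its hypotheses can be evaluated in polynomial time \cite{queries}.

We describe our automata at the level of {\em digits}, the elements of $D=\{0,1\}^k$. Put $d=2^k$. We regard $D$ as a subset of a field $\FF$. For $K=\mathbb{Q}$ we take $\FF=\mathbb{Q}$ and read digits as binary numbers. For finite $K$ we take the extension of degree $k$. A pair of {\em tapes} $s,t\in D^m$ is presented as the word $\langle s,t\rangle=s\,\#\,\overline{t}$ of length $2mk+1$.

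\begin{definition}
A {\em program of width $W$} consists of an order on the $2m$ positions that respects the left-to-right order of each tape and, for each position, a matrix over $\FF$ depending on the digit there. The matrices have at most $W$ rows and columns. Their product in the given order is a $1\times1$ matrix, the {\em value} of the program. A {\em one-tape program} is defined in the same way for a single tape.
\end{definition}
We need two simple facts.
\begin{itemize}
\item[(P1)] The product of a program of width $W$ and a one-tape program of width $W'$ is a program of width $WW'$. Take Kronecker products, using identity matrices at the positions of the other tape.
\item[(P2)] A sum of $J$ programs of width $W$ is computed by a TMA over $\FF$ with at most $3JmWd$ states, which vanishes on all words not of the form $\langle s,t\rangle$. A state records the program, the position, a matrix index, and the bits read from the current digit.
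\end{itemize}

Let $g(\zeta)$ be a rational function without poles at the nodes $a_1,\dots,a_p$, which need not be distinct. The {\em divided difference} $g[a_1,\dots,a_p]$ is the sum of the residues of $g(\zeta)/\prod_i(\zeta-a_i)$ at the nodes. In particular $(a_2-a_1)\,g[a_1,a_2]=g(a_2)-g(a_1)$. The following rules are standard \cite{deboor}.
\begin{itemize}
\item[(D1)] If $g$ is a polynomial, $g[a_1,\dots,a_p]$ is an integer polynomial in the nodes and the coefficients of $g$.
\item[(D2)] If $g=(\zeta-b)^{-1}$, then $g[a_1,\dots,a_p]=(-1)^{p-1}\prod_i(a_i-b)^{-1}$.
\item[(D3)] $(gh)[a_1,\dots,a_p]=\sum_i g[a_1,\dots,a_i]\,h[a_i,\dots,a_p]$.
\end{itemize}
They hold over any field, since $g[a_i,\dots,a_j]$ is the $(i,j)$ entry of $g(A)$ for the bidiagonal matrix $A$ with diagonal $a_1,\dots,a_p$ and ones above it.

\section{Checking repetitions from both ends}
A program reads every digit once, and it compares two digits cheaply only if it visits them at about the same time. We first let a long stretch of digits act as a single digit that can take part in several comparisons. We then arrange the digits of a key so that these comparisons can be made for all of them together.

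\subsection{A reciprocal that tolerates errors}
Let $u_1,\dots,u_n$ be units of a commutative ring, where $n=2^{H+1}-1$. Define $\Inv_0(u_1)=u_1^{-1}$ and
\[
\Inv_H(u_1,\dots,u_n)=X+Y-u_{2^H}XY,
\]
where $X$ and $Y$ are the values of $\Inv_{H-1}$ on the entries to the left and to the right of the middle entry $u_{2^H}$. We call $H$ the {\em height}. Inverses are taken only at the odd positions, the {\em leaves}, and the expression is multilinear in them. To {\em switch off} a leaf is to replace its inverse by $0$.

\begin{lemma}\label{newton}
Mark at most $c$ of the gaps between consecutive entries, and suppose that $u_i=u_{i+1}$ at every unmarked gap.
\begin{itemize}
\item[(a)] If no gap is marked, then $\Inv_H=u_1^{-1}$.
\item[(b)] If $c+z\le H$, then switching off at most $z$ leaves does not change $\Inv_H$.
\item[(c)] If $c\le H$, then $\Inv_H$ equals an integer polynomial in the entries and in the inverses of at most $2^c$ entries, multilinear in these inverses. Each inverted entry lies in a stretch of at least $2^{H-c}$ entries without a marked gap.
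\end{itemize}
\end{lemma}
\pf We use induction on $H$. The case $H=0$ and part (a) are immediate. By a {\em side} we mean one half of the sequence together with the middle entry. If the right side has no mark and no leaf switched off, then $Y=u_{2^H}^{-1}$. The value is then $u_{2^H}^{-1}$ whatever $X$ is. The same holds for the left side.

For (b), this settles the case where one side has neither marks nor leaves switched off. Otherwise each half has at most $H-1$ of them in total, and the induction hypothesis applies to $X$ and $Y$. For (c), a side without marks has $2^H$ entries and gives the value $u_{2^H}^{-1}$. Otherwise each half has at most $c-1$ marks, and we apply the induction hypothesis with $H-1$ and $c-1$.\epf

\subsection{Comparing zones}\label{zones}
A {\em zone} is a sequence of $n=2^{H+1}-1$ positions of one tape, in increasing order but not necessarily adjacent. In this subsection the zones of each tape follow one another without interleaving. A {\em change} is a pair of consecutive positions of a zone that carry different digits.

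For a zone $Z$ with digits $x_1,\dots,x_n$ put
\[
F_Z(\zeta)=\Inv_H(\zeta-x_1,\dots,\zeta-x_n),
\]
and let $\mass_Z(\mu)$ be the residue of $F_Z$ at $\mu$. It is $0$ unless $\mu$ occurs in $Z$. By induction on $H$ we have $F_Z=\zeta^{-1}+O(\zeta^{-2})$ at infinity, so the masses of a zone add up to $1$.

Let $\Ex$ denote summation over all assignments of a value $\mu_Z$ to each zone, with weight $\prod_Z\mass_Z(\mu_Z)$. Like an expectation, $\Ex$ is linear, satisfies $\Ex\,1=1$, and is multiplicative for functions of disjoint sets of zones.

\begin{definition}
A {\em chain} is a set $I$ of pairs $(S_1,T_1),(S_2,T_2),\dots$, where $S_1\le S_2\le\cdots$ are zones of $s$ and $T_1\le T_2\le\cdots$ are zones of $t$. Its value is
\[
G_I=\Ex\prod_{(S,T)\in I}[\mu_S=\mu_T].
\]
\end{definition}
A zone may occur in several pairs of a chain. We shall nevertheless compute $G_I$ by comparisons that use each digit at most once, provided there are few changes.

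\begin{definition}
Let $\tau_1,\dots,\tau_{|I|}$ be indeterminates. A {\em comparator} of height $h$ is an expression
\[
\Inv_h(x_{i+1}-y_{j+1}+\tau_l,\ x_{i+2}-y_{j+2}+\tau_l,\ \dots),
\]
where the $x$'s are consecutive digits of a zone of $s$ and the $y$'s are consecutive digits of a zone of $t$. Each of its leaves is a pair of positions, called a {\em pin}. A {\em term} is an integer polynomial in the digits and the $\tau_l$, multiplied by comparators that occupy disjoint intervals in the same order on both tapes. Its {\em value} is the coefficient of $\tau_1^{-1}\cdots\tau_{|I|}^{-1}$, after each $(x-y+\tau_l)^{-1}$ has been expanded as a Laurent series in $\tau_l$.
\end{definition}

\begin{lemma}\label{chain}
For all positive integers $c,q,z$ there is an $H$ with the following property. For every chain $I$ of at most $q$ pairs there is a list of terms, using only the zones of $I$, whose values add up to $G_I$ whenever these zones contain at most $c$ changes in total. All comparators have height at least $c+z$. The size of the list is bounded in terms of $c,q,z$.
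\end{lemma}

For the proof we treat digits as ordered variables, $x_1,x_2,\dots$ on the first tape and $y_1,y_2,\dots$ on the second. We work in the ring obtained from $\mathbb{Z}[x,y,\tau]$ by inverting all $x_i-y_j+\tau_l$. It is a domain. Identifying variables of one tape is a homomorphism, and so is substituting digits for the variables. A {\em monotone form of order $r$} is a sum of products
\[
P\cdot\prod_{a=1}^{r'}(x_{i_a}-y_{j_a}+\tau_{l_a})^{-1},\qquad r'\le r,\quad i_1\le\dots\le i_{r'},\quad j_1\le\dots\le j_{r'},
\]
with integer polynomials $P$. A variable is {\em active} if it occurs in a denominator.

\begin{lemma}\label{split}
Let $g$ be a monotone form of order $r$, and let $\zeta$ and $a_1\le\dots\le a_p$ be variables of the same tape. Suppose that every active variable of this tape before $\zeta$ is $\le a_1$, and every one after $\zeta$ is $\ge a_p$. Then $g[a_1,\dots,a_p]$, taken with respect to $\zeta$, is a monotone form of order $r+p-1$. Only the $a_i$ can become active, and none does if $\zeta$ is inactive.
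\end{lemma}
\pf In each product the denominators containing $\zeta$ are consecutive. Apply (D3) to $P$ and to these factors, in their order. Each factor receives an interval of the nodes, and consecutive intervals share one node. By (D1) the polynomial remains a polynomial. By (D2) every other factor is replaced, up to sign, by one copy for each node of its interval. This preserves monotonicity and adds at most $p-1$ factors.\epf

\noindent{\bf Proof of Lemma~\ref{chain}.}
Put $r_{-1}=3q$ and $r_j=2^cr_{j-1}+c$ for $0\le j\le c$. Put $H_{-1}=H$ and
\[
H_j=H_{j-1}-c-\lceil\log r_c\rceil-1,
\]
and choose $H$ so that $H_c=c+z$.

\emph{Step 1: a rational expression for $G_I$.} Take a variable $\zeta_Z$ for each zone of $I$, placed where that zone lies, and let
\[
g=\prod_l(\zeta_{S_l}-\zeta_{T_l}+\tau_l)^{-1}.
\]
To {\em integrate over $Z$} is to multiply by $F_Z(\zeta_Z)$ and add up the residues at the digits $x_1,\dots,x_n$ of $Z$. By multilinearity $F_Z=P_Z(\zeta_Z)/\prod_i(\zeta_Z-x_i)$ for an integer polynomial $P_Z$. Integration is therefore the map $g\mapsto(P_Zg)[x_1,\dots,x_n]$. By (D1)--(D3) it stays within our ring and commutes with identifications and substitutions. Let $\Gamma$ be the result of integrating $g$ over all zones of $I$.

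After digits have been substituted, integration over $Z$ is a linear combination of Taylor coefficients at the values $\mu$ occurring in $Z$. The Taylor coefficient of order $0$ has weight $\mass_Z(\mu)$. Writing $\zeta_Z=\mu_Z+\eta_Z$, a factor of $g$ expands as
\[
\sum_{i\ge0}(\eta_T-\eta_S)^i\,(\mu_S-\mu_T+\tau_l)^{-i-1}.
\]
Its coefficient of $\tau_l^{-1}$ is $[\mu_S=\mu_T]$, which does not involve the $\eta$'s. Different factors contain different $\tau_l$. Hence the coefficient of $\tau_1^{-1}\cdots\tau_{|I|}^{-1}$ in $\Gamma$ is $G_I$.

\emph{Step 2: prescribed changes.} Let $X$ be a set of at most $c$ gaps between consecutive positions of the zones. It divides the zones into {\em segments}. We write $\cdot\,|_X$ for the identification of all variables within each segment.

By Lemma~\ref{newton}(c), $F_Z|_X$ is an integer polynomial divided by $\prod_{i\le p}(\zeta_Z-a_i)$. Here $p\le2^c$, and the $a_i$ are variables of segments of length at least $2^{H-c}$. Integration depends only on the rational function $F_Z|_X$, so we may use these nodes for it. There are at most $2q$ zones. By Lemma~\ref{split}, $\Gamma|_X$ is a monotone form of order $2^cr_{-1}$ whose active segments have length at least $2^{H-c}$.

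Similarly, consider a term with at most $r$ comparators, all of height at least $h\ge c$. By Lemma~\ref{newton}(c) its restriction to $X$ is a monotone form of order $2^cr$ whose active segments have length at least $2^{h-c}$.

\emph{Step 3: interpolation.} Starting from $R_{-1}=0$ we construct sums of terms $R_0,\dots,R_c$ such that
\begin{equation}\label{interp}
R_j|_X=\Gamma|_X\qquad\text{whenever }|X|\le j.
\end{equation}
Each term of $R_j$ will have at most $r_j$ comparators, all of height at least $H_j$.

Let $|X|=j$, and call a segment {\em long} if its length is at least $2^{H_{j-1}-c}$. By Step~2, $\rho=(\Gamma-R_{j-1})|_X$ is a monotone form of order $2^cr_{j-1}$ in which only long segments are active.

Let $u,u'$ be the variables on the two sides of a gap in $X$. By (\ref{interp}) for $j-1$, the form $\rho$ vanishes when $u=u'$. So $\rho/(u'-u)$ is, up to sign, the divided difference $\rho[u,u']$ with respect to either variable. If one of the two segments is not long, we use its variable, which is inactive. By Lemma~\ref{split} the quotient is a monotone form of order one higher, and still only long segments are active. Since our rings are domains, the quotient still vanishes when any other gap of $X$ is closed. Treating all gaps in turn gives
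\[
\rho=(\Delta_X|_X)\cdot U_X,
\]
where $\Delta_X$ is the product of the differences of the digits across the gaps of $X$, and $U_X$ is a monotone form of order $r_j$ with only long segments active.

We turn each product in $U_X$ into a term. In its polynomial, replace each segment variable by a digit of that segment. A long segment has at least $r_c2^{H_j+1}$ positions. We can therefore give each factor $(u-v+\tau_l)^{-1}$ an interval of $2^{H_j+1}-1$ positions in each of its two segments, so that the intervals are disjoint and follow the order of the factors. Replace the factor by the comparator of height $H_j$ on these intervals. By Lemma~\ref{newton}(a) the resulting sum $\widetilde U_X$ satisfies $\widetilde U_X|_X=U_X$. Put
\[
R_j=R_{j-1}+\sum_{|X|=j}\Delta_X\widetilde U_X.
\]
Since $\Delta_X|_Y=0$ unless $X\subseteq Y$, this satisfies (\ref{interp}).

A substitution of digits with at most $c$ changes factors through $|_X$, where $X$ is the set of changes. So $R_c$ and $\Gamma$ agree on it, and by Step~1 the terms of $R_c$ form the required list. The construction depends only on the order type of $I$, and there are finitely many such types.\epf

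\subsection{Nesting the digits of a key}
Fix an even $L\ge2$. Let
\[
c=L^2,\qquad q=2c+1,\qquad z=qL,
\]
take $H$ from Lemma~\ref{chain}, and put $n=2^{H+1}-1$ and $B=3n$. From now on $O(1)$ denotes a constant depending only on $L$. For a positive multiple $M$ of $B$ define words over $\{1,\dots,L\}$ by
\[
\pi_0=\varepsilon,\qquad \pi_h=(\pi_{h-1}\,h)^B\,\pi_{h-1}\quad(1\le h<L),\qquad \pi_L=(\pi_{L-1}\,L)^M\,\pi_{L-1}.
\]
Both tapes have $m=|\pi_L|$ positions, and $\pi_L$ assigns a {\em level} to each. For $h<L$, the positions of level above $h$ divide a tape into copies of $\pi_h$. We group the positions of level $h$ into consecutive zones of $n$ positions. No zone extends across a position of higher level.

\begin{definition}
An {\em edge} joins two consecutive positions of the same level on the same tape. It is {\em broken} if their digits differ. A pair $(s,t)$ is {\em tame} if it has at most $c$ broken edges, and {\em valid} if it has none and $s=t$. A valid pair is determined by its {\em key} in $D^L$, which lists the digit of each level.
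\end{definition}

Among tame pairs we recognize the valid ones in two steps. The first uses both tapes and excludes long deviations from the key. Let
\[
G_h=\sum_{\mu\in D}\ \prod_Z\mass_Z(\mu),\qquad G=G_1\cdots G_L,
\]
where $Z$ ranges over the zones of level $h$ on both tapes. Then $G=1$ on valid pairs. If $G\ne0$, then for each level some digit occurs in every zone of that level.

\begin{lemma}\label{long}
There is a sum of $m^{O(1)}$ programs of width $d$ that equals $G$ on all tame pairs.
\end{lemma}
\pf All identities below are asserted for tame pairs. A {\em staircase} of level $h$ is a chain $(S_1,T_1),(S_2,T_2),\dots$ that leads from the first zones of that level to the last ones, advancing by one zone on one tape in each step. Put $b_i=[\mu_{S_i}=\mu_{T_i}]$. A staircase connects all zones of its level, so for every staircase
\[
G_h=\Ex\prod_ib_i=\Ex\Big(b_1\prod_{i\ge2}\big(1+(b_i-b_{i-1})\big)\Big).
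\]
The second equality holds because the first $b_i$ that vanishes produces a zero factor.

In an assignment of nonzero weight, $\mu_Z$ occurs in $Z$. Two neighboring zones can thus receive different values only if an edge within their union is broken. Each edge lies in at most two such unions, so at most $2c$ of the differences $b_i-b_{i-1}$ are nonzero. Expand the product and omit all summands with more than $2c$ differences. This gives
\begin{equation}\label{sparse}
G_h=\sum_I\pm\,G_I,
\end{equation}
a sum of $m^{O(1)}$ summands in which each $I$ consists of at most $q$ pairs of the staircase.

We expand $G_L,G_{L-1},\dots,G_1$ in this order, choosing the staircase separately for each summand obtained so far. A summand is a signed product of values of terms, some of whose pins have been switched off. We maintain the invariant that its remaining pins increase strictly in both coordinates.

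Consider a summand before level $h$ is expanded. Its remaining pins cut the two tapes into corresponding pieces, and we call such a pair of pieces a {\em box}. Each box contains zones of level $h$ on both tapes, and no zone is cut. Choose a staircase that traverses the boxes one after the other. Between the last pair $(S,T)$ of a box and the first pair $(S',T')$ of the next, it uses the pair $(S',T)$, the {\em link} of the pin separating the boxes.

For each $I$ in (\ref{sparse}), switch off the pins whose links belong to $I$. This merges some boxes, and every pair of $I$ now lies inside one box. So $G_I$ is a product of values of chains, one for each box meeting $I$. Expand these by Lemma~\ref{chain}. The new pins lie inside their boxes and increase within each box, which preserves the invariant.

At most $q$ pins are switched off per level, and at most $z$ altogether. A comparator has height at least $c+z$, and its entries differ at no more than $c$ gaps. By Lemma~\ref{newton}(b), switching off these pins changes no value. We end with $m^{O(1)}$ summands adding up to $G$, each a signed product of values of at most $qL$ terms.

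Finally, multiply out each term and extract the coefficient that defines its value. The result is multilinear in the Laurent series of the remaining pins. These series have no exponent below $-1$, so only $O(1)$ combinations of their coefficients contribute. Each summand thus becomes a sum of $O(1)$ products of the following kind: a constant, times a monomial in the digits, times one function of two digits for each remaining pin. By the invariant, we can interleave the tapes so that the two positions of every such pin are visited consecutively. The product is then a program of width $d$.\epf

The second step looks at one tape and excludes short deviations. Call a tape {\em anchored} if for each level some digit occurs in all its zones of that level. Testing all edges directly would take width $d^L$. However, a short deviation has two ends, and we can choose the cheaper one.

\begin{lemma}\label{short}
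There is a sum $V$ of $m^{O(1)}$ one-tape programs of width at most $d^{\,4\log L+4}$ such that, on every anchored tape with at most $c$ broken edges, $V=[\text{no edge is broken}]$.
\end{lemma}
\pf Write $v_e=[e\text{ is broken}]$, and number the edges of each level from left to right. An edge is {\em inner} unless both its ends lie in the first zone of its level or both lie in the last. Let $Y_h$ be any set of inner edges of level $h$ whose numbers differ by at least $2n$. These edges divide the level into pieces, each containing a whole zone. If the tape is anchored and each piece is constant, then all pieces carry the same digit. So on anchored tapes
\begin{equation}\label{omit}
[\text{no edge of level $h$ is broken}]=\prod_{e\notin Y_h}(1-v_e)=\sum_{E_h\cap Y_h=\emptyset}(-1)^{|E_h|}\prod_{e\in E_h}v_e,
\end{equation}
where only edges of level $h$ are involved.

We apply (\ref{omit}) for $h=1,\dots,L$, choosing $Y_h$ according to the sets $E_1,\dots,E_{h-1}$ of the current summand. The {\em load} of an edge of level $h$ is the number of edges in $E_1\cup\dots\cup E_{h-1}$ that lie between its ends. Go through the inner edges in order of nonincreasing load, and put an edge into $Y_h$ if its number differs by at least $2n$ from those of all edges already taken. Every inner edge $e\notin Y_h$ then has a {\em partner} $e'\in Y_h$ whose load is at least as large and whose number differs by less than $2n$.

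The result is a signed sum of products $\prod_{e\in E}v_e$ with $E=E_1\cup\dots\cup E_L$. Those with $|E|>c$ vanish on the tapes in question. Let $V$ be the sum of the others, of which there are at most $(m+1)^c$. Such a product is a one-tape program of width $d^r$, where $r$ is the largest number of edges of $E$ passing over one gap between adjacent positions.

To bound $r$, let $e_1,\dots,e_r\in E$ pass over the same gap, in order of increasing level, and let $i\le r-2$. The edge $e_i$ is inner, because the first and last zones of a level lie outside all edges of higher level. The smallest interval containing $e_i$ and its partner has at most $2n+1<B$ positions of their level. It therefore has at most one position of higher level. Hence one of $e_{i+1},e_{i+2}$ has no end in this interval, and so encloses it. That edge encloses $e_i$ and the two disjoint sets of edges counted by the loads of $e_i$ and its partner. Its load is at least $2\,\mathrm{load}(e_i)+1$.

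Starting from $e_1$ we can make $\lfloor(r-1)/2\rfloor$ such steps. No load exceeds $c$, so $r\le2\log(c+1)+2\le4\log L+4$.\epf

We can now assemble the automaton. Let $\beta:D^m\to\{0,1\}$ be computed by a one-tape program of width at most $5$ with entries $0$ and $1$. Define $f_\beta(\langle s,t\rangle)=\beta(s)$ for valid pairs, and $f_\beta(w)=0$ for all other words. Put
\[
\gamma=8\lceil\log L\rceil+14.
\]

\begin{theorem}\label{approx}
Let $K$ be finite or $\mathbb{Q}$. There is a constant $C\ge2$, depending only on $L$, such that the following holds whenever $L$ divides $k$ and $d=2^k\ge m^C$. For every $\beta$ as above there is a random TMA $\mathcal{A}$ over $K$ with at most $d^\gamma$ states such that
\[
\Pr[\mathcal{A}(w)\ne f_\beta(w)]\le d^{-L}\qquad\text{for every }w\in\Sigma^*.
\]
It never errs on a valid pair. For $K=\mathbb{Q}$ its weights have $O(\log d)$ bits.
\end{theorem}
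\pf For each edge of each tape choose independently a uniformly random function from $D$ to a set of $d^{1/L}$ fingerprints. Let $\Phi(s)$ be $1$ if the two ends of every edge of $s$ have the same fingerprint under the function of that edge, and $0$ otherwise. Define $\Phi'(t)$ likewise. These are one-tape programs of width $d$, since they store one fingerprint per level. With $\widetilde G$ the sum from Lemma~\ref{long}, consider
\begin{equation}\label{target}
\widetilde G(s,t)\cdot V(s)\,V(t)\cdot\Phi(s)\,\Phi'(t)\cdot\beta(s).
\end{equation}

On a valid pair this equals $\beta(s)$. Now let the pair be tame but not valid. If $G=0$, the product is $0$. Otherwise each level has a digit occurring in all its zones on both tapes. Then both tapes are anchored, and some edge is broken because the pair is not valid. So $V(s)V(t)=0$. Finally, a pair that is not tame has more than $c$ broken edges, and $\Phi(s)\Phi'(t)\ne0$ with probability at most $d^{-c/L}=d^{-L}$.

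By (P1), (\ref{target}) is a sum of $m^{O(1)}$ programs of width at most $5d^{\,8\log L+11}$. By (P2) we obtain a TMA over $\FF$ with $m^{O(1)}d^{\,8\log L+12}$ states. If $K$ is finite, we replace each weight by its $k\times k$ multiplication matrix over $K$ and apply a $K$-linear map $\FF\to K$ with $1\mapsto1$ to the result. This preserves the values $0$ and $1$ and multiplies the number of states by $k\le d$. For large enough $C$ the total is at most $d^\gamma$.

For $K=\mathbb{Q}$, each weight is a product of $O(1)$ constants, digits and reciprocals of differences of digits.\epf

\subsection{Consequences: Query and time complexity}
Let $f=f_\beta$ for the constant $\beta=1$, so that $f$ is the characteristic function of the valid pairs. Theorem~\ref{approx} approximates $f$ with few states. An exact representation needs many more.

\begin{lemma}\label{size}
Over any field, a TMA that agrees with $f$ on all words $\langle s,t\rangle$ has at least $d^{L/2}/(2mk)$ states.
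\end{lemma}
\pf Let $\mathcal{A}$ be such a TMA, with state set $Q$. Factor these words as $w_1w_2w_3$, where $w_1$ encodes the initial part $\pi_{L-1}L$ of $s$ and $w_3=\overline t$. Each of the three factors contains a digit of every level.

For $\kappa,\kappa'\in D^{L/2}$, let $X_\kappa$ be the set of all bit strings $w_1$ whose first digits of the levels $1,\dots,L/2$ form $\kappa$. Let $Y_{\kappa'}$ be the set of all $w_3$ whose first digits of the remaining levels form $\kappa'$. Both are Cartesian products of sets of letters. The function
\[
w_2\longmapsto\sum_{w_1\in X_\kappa}\ \sum_{w_3\in Y_{\kappa'}}\mathcal{A}(w_1w_2w_3)
\]
is $1$ at the middle factor of the valid pair with key $(\kappa,\kappa')$, and $0$ elsewhere. These $d^L$ functions are linearly independent.

Split every run at the first moment when $w_1$ or $w_3$ is used up. Suppose that $w_1$ is used up, the state is $p$, and $j\ge1$ letters of $w_3$ remain. Since $Y_{\kappa'}$ is a product set, all such runs together contribute a scalar multiple of $w_2\mapsto\sum_y\mathcal{A}_p(w_2y)$. Here $y$ ranges over the prefixes of length $j$ of words in $Y_{\kappa'}$, and $\mathcal{A}_p$ is the function computed from state $p$. This sum depends only on $p$, $j$ and $\kappa'$. The case where $w_3$ is used up first is symmetric. Hence $d^L\le d^{L/2}\,|Q|\,(|w_1|+|w_3|)$.\epf

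\begin{theorem}\label{proper}
Over every field, TMAs are not properly learnable with polynomially many queries. This holds even if the targets are weighted two-tape automata.
\end{theorem}
\pf Suppose there is a learner with polynomial $p$, of degree $a$ and without loss of generality increasing. Since $\gamma=O(\log L)$, we can choose $L$ with $L/2>a\gamma+1$. Take $M=B$, let $d$ be large, and put $N=d^\gamma$. Then $2mk+1\le N$ and $p(2N)<d^{L/2}/(2mk)$.

Run the learner against an adversary who answers MQs according to $f$. By Lemma~\ref{size}, every hypothesis differs from $f$ on some word $\langle s,t\rangle$. The adversary returns such a word with its value under $f$. We select such a word for the final output as well. Altogether the run involves at most $p(2N)+1$ words.

Draw $\mathcal{A}$ from Theorem~\ref{approx} over the prime field, independently of the learner's coins. It agrees with $f$ on all these words with probability at least $1-(p(2N)+1)d^{-L}>1/2$. By averaging, some fixed $\mathcal{A}$ has this property with probability greater than $1/2$ over the learner's coins. Take this $\mathcal{A}$ as the target, with a teacher who follows the adversary as long as that is truthful. With probability greater than $1/2$ the teacher follows the adversary throughout and the output differs from $\mathcal{A}$. This is a contradiction.\epf

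For arbitrary hypotheses we assume that there are {\em pseudorandom functions in $\mathrm{NC}^1$}. This means a family of functions $\{0,1\}^\lambda\to\{0,1\}$, each with a circuit of fan-in two and depth $O(\log\lambda)$, such that no polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage. Such families exist under the decisional Diffie--Hellman assumption, and also if factoring Blum integers is hard \cite{nr}. By Barrington's theorem \cite{barrington}, each member is computed by a branching program of width $5$ and length polynomial in $\lambda$ in which every instruction reads one fixed input bit.

\begin{theorem}\label{improper}
Let $K$ be finite or $\mathbb{Q}$. If there are pseudorandom functions in $\mathrm{NC}^1$, then TMAs over $K$, and even weighted two-tape automata, are not polynomially predictable with MQs. In particular they cannot be learned in polynomial time from MQs and EQs with any hypotheses that can be evaluated in polynomial time.
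\end{theorem}
\pf Suppose there is a predictor. The automata of Theorem~\ref{approx} have descriptions of length at most $N=d^{3\gamma}$ when $d$ is large. We can therefore fix $L$ so that, for large $d$, the predictor makes at most $d^{L-1}$ steps when given this $N$.

For a security parameter $\lambda$, let $M$ be the least multiple of $B$ that exceeds both $\lambda$ and the length of the branching programs. Let $d$ be the least value allowed by Theorem~\ref{approx}. Then $m$, $d$ and $N$ are polynomial in $\lambda$, and $Lk\le\lambda$ for large $\lambda$. We regard keys as inputs of length $\lambda$ by padding them with zeros.

Each of the $M$ factors $\pi_{L-1}L$ of the first tape contains a digit of every level, so one instruction of a branching program can be executed on each. For every member $\psi$ of the family we thus obtain a one-tape program $\beta$ of width $5$ with $\beta(s)=\psi(\kappa)$ on the valid pair with key $\kappa$.

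Given an oracle $\psi$, our distinguisher simulates the predictor. Examples and the test word are valid pairs with uniformly random keys. A valid pair with key $\kappa$ gets the value $\psi(\kappa)$, and every other word gets the value $0$. The distinguisher accepts if the prediction is right. It runs in time polynomial in $\lambda$.

If $\psi$ is uniformly random, the test key has been used before with probability at most $d^{L-1}/d^L$. So the acceptance probability is at most $1/2+1/d$.

If $\psi$ belongs to the family, the simulation answers according to $f_\beta$. Draw $\mathcal{A}$ from Theorem~\ref{approx} independently of the simulation. Except with probability $d^{L-1}\cdot d^{-L}$, it agrees with $f_\beta$ on every word that occurs. The simulation then coincides with a run on the target $\mathcal{A}$. So the acceptance probability is at least $3/4-1/d$, which contradicts pseudorandomness.\epf

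The cancellations can be hidden behind an additive constant, using a construction of Turakainen \cite{turakainen}.

\begin{corollary}
Over $\mathbb{Q}$, Theorem~\ref{proper} and, under its assumption, Theorem~\ref{improper} remain true for targets with nonnegative weights.
\end{corollary}
\pf Pad all matrices of the programs in (\ref{target}) with zeros to a common size $W\times W$. Border them with a zero first row, a zero last column, and a first column and last row that make all row and column sums zero. The central blocks still multiply as before. Now add to every entry an integer $\theta$ of $O(\log d)$ bits that bounds the absolute values of all entries, for all $\beta$ and all fingerprints. The all-ones matrix annihilates the bordered matrices from both sides. So the entry holding the value of a program increases by $\theta^{2m}(W+2)^{2m-1}$.

The target thus changes by a known constant on the words $\langle s,t\rangle$, and its size changes by a constant factor. The adversary and the distinguisher add this constant to their answers. A TMA with $2mk+2$ states computes the added function, so the bound of Lemma~\ref{size} drops by at most that much. Both proofs go through.\epf

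\section{Conclusion}
A table-based learner for multiplicity automata can be reused for the reversal of a target, and for any other fixed way of consuming a word from its two ends. We have shown that this modularity does not survive summation. When polynomially many reading orders contribute to one value, they can cancel on all words that the learner is likely to obtain by recombining examples. Membership queries then reveal nothing beyond the values on valid inputs, and on those inputs the automaton can read its key many times.

Our bounds exceed every polynomial, but we have not derived an explicit rate. The construction also needs many runs on the same word, even in the version with nonnegative weights. It does not decide whether unambiguous linear grammars can be learned in polynomial time with arbitrary hypotheses.

\end{document}
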